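\documentclass[12pt]{article}

\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Stability of a Test Matrix for an Inverse Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gladwell, Jones and Willms found the Jacobi matrix $A(n)$ with eigenvalues $0,2,\dots,2n-2$ whose leading principal submatrix has eigenvalues $1,3,\dots,2n-3$. We extend their theorem to perturbed spectra. If the two spectra of a Jacobi matrix differ from these by a vector $\delta$, then the matrix lies within $(1+\varepsilon)\kappa_n|\delta|$ of $A(n)$ in a Frobenius-type norm, where $\kappa_n=4^{n-1}/\binom{2n-2}{n-1}\sim\sqrt{\pi n}$ is the best possible constant. The term $\varepsilon$ does not depend on $n$. It is controlled by the Euclidean length $|\delta|$ and the smallest gap in the data, and tends to zero with $|\delta|$. We also find all singular values of the linearized problem at $A(n)$, and show that the least condition number of any Jacobi matrix of order $n\ge2$, in the same norms, is $\sqrt{2n}$.
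\end{abstract}

\section{Introduction}

This paper concerns the inverse eigenvalue problem of Hochstadt \cite{hoch}. A \emph{Jacobi matrix} of order $n\ge2$ is a real symmetric tridiagonal matrix $B$ with diagonal entries $a_1,\dots,a_n$ and positive off-diagonal entries $b_1,\dots,b_{n-1}$. Write $B^o$ for its leading principal submatrix of order $n-1$. The eigenvalues $\lambda_i$ of $B$ and $\lambda_i^o$ of $B^o$ interlace strictly, so they form one increasing sequence of length $N=2n-1$,
\begin{equation}\label{data}
x=(x_0,x_1,\dots,x_{N-1})=(\lambda_1,\lambda_1^o,\lambda_2,\dots,\lambda_{n-1}^o,\lambda_n).
\end{equation}
Every strictly increasing data-set $x$ comes from exactly one Jacobi matrix $B(x)$, which depends smoothly on $x$ (see \cite{bg,hald,hoch2}). The problem is to find $B(x)$.

To test algorithms for this problem, Gladwell, Jones and Willms \cite[Theorem 2.1]{gjw} determined $A(n)=B(x^*)$ for the equally spaced data $x^*=(0,1,\dots,N-1)$. They chose equal spacing so that growing ill-conditioning of the data would not be mistaken for instability of an algorithm. Their theorem, however, concerns the single point $x^*$. It does not say how far $B(x)$ can be from $A(n)$ when the data are inexact, nor how the answer depends on $n$.

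Other exact solutions are known. Morey, Nepomechie, Tamon and Vinet \cite{mntv} use Hahn polynomials to allow an arbitrary offset between two equally spaced spectra. Explicit persymmetric matrices are available for linear, quadratic and $q$-quadratic bi-lattices \cite{vz,lvz,lvz2}, and related explicit matrices appear in \cite{ov,vs}. These families have a fixed number of parameters, whereas the data have $2n-1$. As for perturbations, continuous dependence on the data goes back to \cite{hald,hoch2}, and Xu \cite{xu} gave a stability analysis. The closest work known to us is that of Borcea, Druskin and Knizhnerman \cite{bdk}. They express the sensitivity of a Jacobi matrix to its spectral data by quadratic forms in the eigenvectors, and obtain uniform stability in weak discrete norms. For Sturm--Liouville operators, stability on bounded sets of separated data is due to Savchuk and Shkalikov \cite{ss} and Hryniv \cite{hr}.

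Here we prove an estimate of the latter kind for the matrix entries, with the sharp dependence on $n$. It applies to every data-set, with a constant governed by $|x-x^*|$ and the smallest gap of $x$. At $x=x^*$ it reduces to the theorem of \cite{gjw}.

In Section 2 we state and prove this estimate and compute the condition number at $A(n)$ exactly. In Section 3 we show that no Jacobi matrix improves on that condition number by more than a factor $\sqrt{\pi/2}$, and that the dependence on the gap cannot be dropped. Section 4 applies the result to a spring-mass system.

\section{Main Result}

Let $A(n)$ be the Jacobi matrix with entries
\[
a_i^*=n-1,\qquad b_i^*=\tfrac12\sqrt{i(2n-i-1)}\quad(i\le n-2),\qquad b_{n-1}^*=\sqrt{\frac{n(n-1)}2}.
\]
Vectors carry the Euclidean norm $|\cdot|$. For a symmetric tridiagonal matrix $E$ of order $n$ put
\[
\|E\|^2=\|E\|_F^2+\|E^o\|_F^2 ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Thus $\|E\|_F\le\|E\|\le\sqrt2\,\|E\|_F$. In this norm the forward map $B\mapsto x$ has Lipschitz constant one, by the Hoffman--Wielandt inequality. The \emph{condition number} $\kappa(x)=\|B'(x)\|$ is the operator norm of the derivative of the inverse map. We write
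\[
g(x)=\min_k\,(x_{k+1}-x_k),\qquad s(x)=x_{N-1}-x_0 .
\]
The letter $C$ denotes absolute constants, whose values may vary.

Let $t_0,\dots,t_{N-1}$ be the discrete Chebyshev polynomials, of degrees $0,\dots,N-1$ and orthonormal on $\{0,\dots,N-1\}$. We regard them as a basis of $\mathbb R^N$. Let $P_L$ be the Legendre polynomial of degree $L$. For $\delta=\sum c_Lt_L$, define the symmetric tridiagonal matrix $D\delta$ of order $n$ by
\begin{equation}\label{D}
(D\delta)_{ii}=\sum_{L\ \rm even}c_L\frac{t_L(i-1)}{P_L(0)},\qquad
(D\delta)_{i,i+1}=b_i^*\sum_{L\ \rm odd}c_L\frac{t_L(i)-t_L(i-1)}{P_L'(0)} .
\end{equation}
Finally put $\omega_r=4^r/\binom{2r}{r}$ and $\kappa_n=\omega_{n-1}$. By Wallis's inequalities,
\begin{equation}\label{wallis}
\sqrt{\pi(n-1)}<\kappa_n<\sqrt{\pi N/2}.
\end{equation}

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following hold for all $n\ge2$.
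\begin{enumerate}
\item[(a)] The derivative $B'(x^*)$ is $D$. Its singular values are
\[
\omega_r\quad(0\le r\le n-1)\qquad\mbox{and}\qquad \omega_r\sqrt{\frac{r+1}{2r+1}}\quad(0\le r\le n-2),
\]
with right singular vectors $t_{2r}$ and $t_{2r+1}$ respectively. In particular $\kappa(x^*)=\kappa_n$.
\item[(b)] For any data-set $x$, put $\delta=x-x^*$, $\ell=|\delta|/\min\{1,g(x)\}$ and $\varepsilon=C\ell e^{C\ell}$. Then
\begin{equation}\label{mainest}
\|B'(x)-D\|\le\varepsilon\kappa_n,\qquad \|B(x)-A(n)-D\delta\|\le\varepsilon\kappa_n|\delta| .
\end{equation}
Consequently
\begin{equation}\label{stab}
\|B(x)-A(n)\|\le(1+\varepsilon)\,\kappa_n|\delta| .
\end{equation}
\end{enumerate}
\end{thm}

Taking $\delta$ to be a small multiple of $t_{N-1}$ shows that $\kappa_n$ in \eqref{stab} cannot be lowered for any $n$. We prove (a) first. Part (b) will follow after two lemmas.

\begin{proof}[Proof of (a)]
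We use the classical link between the two-spectra problem and persymmetric matrices (compare \cite{bg}). Given a symmetric tridiagonal $B$ of order $n$, let $\hat B$ be the symmetric tridiagonal matrix of order $N$ with diagonal and off-diagonal
\[
(a_1,\dots,a_{n-1},a_n,a_{n-1},\dots,a_1),\qquad
\Bigl(b_1,\dots,b_{n-2},\frac{b_{n-1}}{\sqrt2},\frac{b_{n-1}}{\sqrt2},b_{n-2},\dots,b_1\Bigr).
\]
Unfold a vector $w\in\mathbb R^n$ to
\begin{equation}\label{unfold}
\hat w=2^{-1/2}\bigl(w_1,\dots,w_{n-1},\sqrt2\,w_n,\pm w_{n-1},\dots,\pm w_1\bigr),
\end{equation}
where the minus sign is allowed only if $w_n=0$. Then $\hat B$ acts as $B$ on the even vectors and as $B^o$ on the odd ones. So $\|\hat B\|_F=\|B\|$, and the ordered spectrum of $\hat B$ is the data-set of $B$ whenever $B$ is a Jacobi matrix.

Put $\beta_i=\frac12\sqrt{i(N-i)}$ for $0\le i\le N$, and define three matrices of order $N$ by
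\[
(Xy)_i=\beta_iy_{i+1}+\beta_{i-1}y_{i-1},\qquad
(\Gamma y)_i=\beta_iy_{i+1}-\beta_{i-1}y_{i-1},\qquad
(Zy)_i=(i-n)y_i .
\]
Then $\hat A(n)=(n-1)I+X$, and $[\Gamma,Z]=X$, $[\Gamma,X]=-Z$, $[X,Z]=\Gamma$. Hence $X=UZU^T$ with the orthogonal matrix $U=e^{\pi\Gamma/2}$. This recovers $B(x^*)=A(n)$. By first-order perturbation theory, the derivative of the forward map at $A(n)$ sends $E$ to the diagonal of $U^T\hat EU$.

The matrices $X$, $\mathrm i\Gamma$, $Z$ generate the representation of spin $n-1$ of the rotation group, and $e^{\theta\Gamma}$ is Wigner's matrix $d(\theta)$. We use two standard facts \cite{ed}. First, under conjugation the $N\times N$ matrices split into orthogonal irreducible subspaces $H_0,\dots,H_{N-1}$, where $H_L$ has spin $L$. Each $H_L$ contains exactly one line of diagonal matrices, its vectors of weight zero. Second, a unit vector of weight zero in spin $L$ has inner product $P_L(\cos\theta)$ with its image under the rotation $d(\theta)$.

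Since $Z\in H_1$, the Clebsch--Gordan rule puts every polynomial in $Z$ of degree at most $L$ in $H_0\oplus\dots\oplus H_L$. Counting dimensions, we see that the diagonal line of $H_L$ is spanned by $T_L=\diag(t_L)$. Therefore, in the Frobenius inner product,
\begin{equation}\label{zonal}
\langle e^{-\theta\Gamma}T_Le^{\theta\Gamma},T_M\rangle=
\begin{cases}P_L(\cos\theta)&L=M,\\0&L\ne M.\end{cases}
\end{equation}
Evaluate \eqref{zonal} and its first derivative at $\theta=\pi/2$. We find that $U^TT_LU$ has diagonal $P_L(0)t_L$ and that $U^T[\Gamma,T_L]U$ has diagonal $P_L'(0)t_L$. The second derivative at $\theta=0$ shows that the matrices $[\Gamma,T_L]$ are mutually orthogonal, with squared norms $P_L'(1)=L(L+1)/2$.

Now $[\Gamma,T_L]$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\beta_i(t_L(i)-t_L(i-1))$. Also $t_L(N-1-k)=(-1)^Lt_L(k)$. So the $T_L$ with $L$ even and the $[\Gamma,T_L]$ with $L$ odd form an orthogonal basis of the $N$-dimensional space of matrices $\hat E$. It follows that $B'(x^*)t_L$ unfolds to $T_L/P_L(0)$ for even $L$, and to $[\Gamma,T_L]/P_L'(0)$ for odd $L$. This is \eqref{D}. The singular values follow from $|P_{2r}(0)|=1/\omega_r$ and $|P_{2r+1}'(0)|=(2r+1)/\omega_r$. The largest is $\omega_{n-1}$, since $\omega_r$ increases with $r$.
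\end{proof}

We next describe how $B=B(x)$ and its eigenvectors move with the data. For even $k$, let $v_k$ be the unit eigenvector of $B$ for $x_k$ with positive last component. For odd $k$, take the corresponding eigenvector of $B^o$ and append a zero. Each parity class is an orthonormal system in $\mathbb R^n$, so
\begin{equation}\label{bessel}
\sum_k\langle v_k,w\rangle^2\le2|w|^2,\qquad \Bigl|\sum_kc_kv_k\Bigr|^2\le2\sum_kc_k^2 .
\end{equation}
Comparing the traces of $B$ and $B^o$, and those of their squares, gives
\begin{equation}\label{trace}
a_n=\sum_k(-1)^kx_k,\qquad a_n^2+2b_{n-1}^2=\sum_k(-1)^kx_k^2 .
\end{equation}
We set $b_0=0$ and write $e_n$ for the last coordinate vector.

\begin{lem}\label{flow}
Let $x$ move with velocity $\dot x$. Put $\nu=|\dot x|/g(x)$ and
\begin{equation}\label{f}
f_k=\sum_{l-k\ \rm odd}\frac{\dot x_l}{x_l-x_k},\qquad F=\sum_kf_kv_kv_k^T,\qquad S_{ij}=\tfrac12\sgn(i-j)F_{ij}.
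\end{equation}
Then $|f|\le\pi\nu$, $\|F\|_F\le\sqrt2\,\pi\nu$, and
\begin{gather}
\dot a_i=b_{i-1}F_{i-1,i}-b_iF_{i,i+1},\qquad \dot b_i=\tfrac12b_i(F_{ii}-F_{i+1,i+1})\qquad(1\le i\le n-1),\label{toda}\\
\dot v_l=Sv_l+\sum_kR_{kl}v_k,\qquad\mbox{where}\quad \|R\|_F\le C\nu,\quad \max_l\sum_k|R_{kl}|\le C\nu .\label{vdot}
\end{gather}
Moreover $\kappa(x)\le5s(x)/g(x)$.
\end{lem}

\begin{proof}
Write $g=g(x)$ and $s=s(x)$. The inequality of Montgomery and Vaughan \cite{mv} states that the matrix with zero diagonal and other entries $1/(x_k-x_l)$ has spectral norm at most $\pi/g$. Applied to its two blocks with $k-l$ odd, it gives $|f|\le\pi\nu$. Splitting $F$ by the parity of $k$ gives $\|F\|_F\le\sqrt2|f|$.

Put $\eta_k=v_k(n)$ for even $k$, and $\eta_k=b_{n-1}v_k(n-1)$ for odd $k$. Taking residues in
\[
\frac{\det(z-B^o)}{\det(z-B)}=\sum_{k\ \rm even}\frac{\eta_k^2}{z-x_k},\qquad
\frac{\det(z-B)}{\det(z-B^o)}=z-a_n-\sum_{k\ \rm odd}\frac{\eta_k^2}{z-x_k},
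\]
we obtain $\log\eta_k^2=-\sum_{l\ne k}(-1)^{k-l}\log|x_k-x_l|$. Hence $\dot\eta_k/\eta_k=\frac12f_k+\alpha_k$, where
\[
2\alpha_k=-\dot x_k\sum_{l\ne k}\frac{(-1)^{k-l}}{x_k-x_l}+\sum_{l\ne k,\ l-k\ \rm even}\frac{\dot x_l}{x_k-x_l}.
\]
In the first sum the terms on either side of $k$ alternate and decrease in modulus, so that sum is at most $2/g$ in modulus. Applying \cite{mv} to the second sum, we get $|\alpha|\le C\nu$. Note that $f_k$ involves only velocities of parity opposite to $k$, and $\alpha_k$ only those of the same parity.

For odd $l$ we have $(B-x_l)v_l=\eta_le_n$. So whenever $k-l$ is odd,
\begin{equation}\label{cauchy}
c_{kl}:=\langle v_k,v_l\rangle=(-1)^k\frac{\eta_k\eta_l}{x_k-x_l}.
\end{equation}
Define
\[
R_{ll}=\alpha_l,\qquad R_{kl}=c_{kl}\Bigl(\frac{f_k}2+\frac{\dot x_l}{x_k-x_l}\Bigr)\quad(k-l\mbox{ odd}),
\]
and $R_{kl}=0$ otherwise. The rows and columns of $(c_{kl})$ have length at most one, and $|x_k-x_l|\ge g|k-l|$. With the Cauchy--Schwarz inequality, this gives both bounds on $R$. The identities \eqref{toda} and \eqref{vdot} are linear in $\dot x$, so it suffices to prove them when only one parity class of the data moves.

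Suppose the even data are fixed. Then $f_k=0$ for odd $k$, so $F$ commutes with $B$. There is a skew matrix $S'$ with $\dot v_k=S'v_k$ for all even $k$. With $M=S'-F/2$ we have $\dot B=MB-BM$. Since $\dot\eta_k=\frac12f_k\eta_k$ for even $k$, the last row of $M$ vanishes. Writing $M_i$ for the $i$th row, and $M_{n+1}=0$, we have
\[
b_{i-1}M_{i-1}=M_iB-a_iM_i-b_iM_{i+1}-\dot B_i .
\]
As $\dot B$ is tridiagonal, downward induction shows that $M$ is upper triangular. Thus $S'=S$, $M_{ii}=-F_{ii}/2$ and $M_{i,i+1}=-F_{i,i+1}$. The $(i,i)$ and $(i+1,i)$ entries of $\dot B=MB-BM$ are now \eqref{toda}.

Suppose instead that the odd data are fixed. Then the last row and column of $F$ vanish, and we apply the same argument to $B^o$. This time the last row of $M$ is $(0,\dots,0,-\dot b_{n-1}/b_{n-1})$, which is enough to start the induction. We obtain $\dot v_k=Sv_k$ for odd $k$, and \eqref{toda} for the entries of $B^o$. The equation $M_{n-1,n-1}=-F_{n-1,n-1}/2$ is the formula for $\dot b_{n-1}$.

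In both cases \eqref{vdot} is now proved for the fixed class, on which the columns of $R$ vanish. For $l$ in the moving class, we have $v_l=\sum_kc_{kl}v_k$ if $l$ is odd, and $v_l=\sum_kc_{kl}v_k+\eta_le_n$ if $l$ is even. Here $k$ runs over the fixed class. By \eqref{cauchy}, $\dot c_{kl}=\alpha_lc_{kl}+R_{kl}$. If $l$ is even, then also $\dot\eta_l=\alpha_l\eta_l$ and $Se_n=0$. Differentiating the expansion of $v_l$ gives \eqref{vdot}.

Finally, $2b_i\le s$, by interlacing applied to a principal submatrix of order two. So \eqref{toda} and \eqref{trace} give
\[
\|\dot B\|^2\le2\sum_{i<n}\dot a_i^2+4\sum_{i<n}\dot b_i^2+\dot a_n^2\le s^2\|F\|_F^2+N|\dot x|^2 .
\]
Since $N\le(N-1)^2\le(s/g)^2$, this is at most $(2\pi^2+1)(s/g)^2|\dot x|^2$.
\end{proof}

Near $x^*$ the last bound is of order $n$. To reach order $\sqrt n$ we need information special to $A(n)$.

\begin{lem}\label{base}
Let $Xu=\mu u$ with $|u|=1$, and let $p=\Gamma u$. Then $|u_i|\le12N^{-1/4}$ and $|p_i|\le\sqrt N$ for all $i$. Moreover, for every $y\in\mathbb R^N$,
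\begin{equation}\label{weighted}
\sum_{|i-j|\le1}u_j^2\,(\Gamma y)_i^2\le C\bigl(n|y|^2+\sqrt n\,|y|\,|(X-\mu)y|\bigr).
\end{equation}
\end{lem}

\begin{proof}
Haagerup and Schlichtkrull \cite[Theorems 1.1 and 2.1]{hs} proved that Wigner's matrix of order $N$ satisfies $|\sin\theta|^{1/2}|d_{ij}(\theta)|\le12N^{-1/4}$. As $\pm u$ is a column of $U=d(\pi/2)$, the first bound follows.

Conjugation by $\diag((-1)^i)$ negates $X$ and $\Gamma$, so we may assume $\mu\ge0$, and also $u_1>0$. The eigenvalue equation gives $p_i=2\beta_iu_{i+1}-\mu u_i=\mu u_i-2\beta_{i-1}u_{i-1}$. Hence
\begin{equation}\label{pm}
p_{i+1}+p_i=(\mu+2\beta_i)(u_{i+1}-u_i),\qquad p_{i+1}-p_i=(\mu-2\beta_i)(u_{i+1}+u_i).
\end{equation}
Multiply these, and use $p_1=\mu u_1$ and $4(\beta_j^2-\beta_{j-1}^2)=N+1-2j$. By induction,
\[
p_i^2+(4\beta_i^2-\mu^2)u_i^2=\sum_{j\le i}(N+1-2j)u_j^2\le N .
\]
The $\beta_i$ are nondecreasing for $i\le n$, and $2\beta_{n-1}>n-1\ge\mu$. Let $i_0\ge1$ be the first index with $2\beta_{i_0}\ge\mu$. Then $p_i^2\le N$ for $i_0\le i\le n$. For $i<i_0$, induction using $2\beta_iu_{i+1}=p_i+\mu u_i$ and \eqref{pm} gives $u_{i+1}\ge0$ and $0\le p_i\le p_{i+1}$. So $|p_i|\le\sqrt N$ for $i\le n$, and hence for all $i$, since $u$ is even or odd.

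By \eqref{pm}, the numbers $q_i=\beta_i(u_{i+1}-u_i)$ also satisfy $|q_i|\le\sqrt N$. Put $z=(X-\mu)y$ and consider the Wronskian
\[
W_i=\beta_i(u_iy_{i+1}-u_{i+1}y_i)=\beta_i(u_{i+1}y_{i+1}-u_iy_i)-q_i(y_i+y_{i+1}).
\]
It satisfies $W_0=W_N=0$ and $W_i-W_{i-1}=u_iz_i$. Multiplying by $W_i$ and summing by parts, we get
\[
|W|^2=-\sum_i\beta_iu_i^2y_iz_i+\sum_i(\beta_{i-1}-\beta_i)u_iy_iW_{i-1}-\sum_iq_i(y_i+y_{i+1})W_i .
\]
Each of $\beta_iu_i^2$, $|\beta_{i-1}-\beta_i|$ and $|q_i|$ is at most $C\sqrt n$. Thus $|W|^2\le C\sqrt n\,|y|(|z|+|W|)$, and so $|W|^2\le C(n|y|^2+\sqrt n|y||z|)$. Since $u_i(\Gamma y)_i=W_i+W_{i-1}+p_iy_i$, the terms of \eqref{weighted} with $j=i$ obey the stated bound. The ratio of two neighbouring nonzero $\beta_i$ is at most $\sqrt2$. So for $j=i\pm1$ the bound on $q$ gives
\[
|u_j-u_i|\,|(\Gamma y)_i|\le\sqrt{2N}\,(|y_{i-1}|+|y_{i+1}|),
\]
with $y_0=y_{N+1}=0$. This accounts for the remaining terms.
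\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $h=\min\{1,g(x)\}$. We follow the path $x(t)=x^*+t\delta$, $0\le t\le1$, on which all gaps are at least $h$. So $\nu\le\ell$ in Lemma \ref{flow}. A star marks the value of a quantity at $t=0$.

Write $P\lesssim Q$ if $P\le Ce^{C\ell}Q$ along the path. Then $\ell\lesssim1$ and $s(x(t))\lesssim n$. Also $1/h\lesssim1$, because $1-h\le2|\delta|$. Put
\[
V=B(x(t))-A(n),\qquad \Delta=\max_t\|V\| .
\]
The last statement of Lemma \ref{flow} gives the preliminary bound $\Delta\lesssim n\ell$. For $w\in\mathbb R^n$ and $i\le n-1$ define $(Gw)(i)=b_iw(i+1)-b_{i-1}w(i-1)$. Put $p_k=Gv_k$ and $y_k=v_k-v_k^*$.

We unfold $v_k$, $v_k^*$ and $y_k$ by \eqref{unfold} with the sign $(-1)^k$. For $i\le n-1$ we have $w(i)=\sqrt2\,\hat w_i$ and $(G^*w)(i)=\sqrt2\,(\Gamma\hat w)_i$. Also $\hat v_k^*$ is a unit eigenvector of $X$ for $\mu=k-n+1$, so Lemma \ref{base} applies to it.

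\medskip\noindent\emph{Step 1: the eigenvectors.} We claim that
\begin{equation}\label{apriori}
\sum_k|y_k|^2\le C\ell^2,\qquad |v_k(i)|\lesssim n^{-1/4}\quad(i\le n),\qquad |p_k(i)|\lesssim\sqrt n\quad(i\le n-1).
\end{equation}
By \eqref{vdot} and \eqref{bessel}, $\sum_l|\dot v_l|^2\le C\ell^2$. Integration gives the first bound.

Let $\Sigma_i$ be the diagonal matrix with $j$th entry $\sgn(i-j)$. Then
\[
(Sv_l)(i)=\tfrac12(F\Sigma_iv_l)(i)=\tfrac12\sum_kf_k\langle v_k,\Sigma_iv_l\rangle\,v_k(i).
\]
Hence
\[
\dot v_l(i)=\sum_kQ^{(i)}_{kl}v_k(i),\qquad Q^{(i)}_{kl}=R_{kl}+\tfrac12f_k\langle v_k,\Sigma_iv_l\rangle ,
\]
and $\sum_k|Q^{(i)}_{kl}|\le C\ell$ by \eqref{vdot} and \eqref{bessel}. Gronwall's inequality for $\max_k|v_k(i)|$, with Lemma \ref{base} at $t=0$, gives the second bound.

It follows that $|F_{ij}|\le\sqrt2\,|f|\max_k|v_k(i)|\lesssim n^{-1/4}$, and so $|\dot b_i|\lesssim n^{3/4}$. Differentiate $p_l(i)$, and replace $\Sigma_{i\pm1}$ by $\Sigma_i$ in $(Sv_l)(i\pm1)$. These matrices differ in only two entries. Therefore
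\[
\dot p_l(i)=\sum_kQ^{(i)}_{kl}p_k(i)+\rho_{il},
\]
where $\rho_{il}$ is a sum of at most six terms. Each is a component of $v_l$, multiplied either by some $\pm\dot b_j$ or by some $\frac12b_j$ and an entry of $F$. So $|\rho_{il}|\lesssim n^{3/4}n^{-1/4}=\sqrt n$. Gronwall's inequality and Lemma \ref{base} give the third bound.

\medskip\noindent\emph{Step 2: products of eigenvectors.} Let $\tau_k$ be the symmetric tridiagonal matrix of order $n-1$ with
\[
(\tau_k)_{ii}=-v_k(i)p_k(i),\qquad (\tau_k)_{i,i+1}=\tfrac12b_i\bigl(v_k(i)^2-v_k(i+1)^2\bigr).
\]
By \eqref{toda}, $\dot B^o=\sum_kf_k\tau_k$ for any velocity. The first $n-1$ rows of $Bv_k=x_kv_k$ hold for every $k$, and rows $i$ and $i+1$ give
\begin{equation}\label{tau}
-4(\tau_k)_{i,i+1}=v_k(i+1)p_k(i)+v_k(i)p_k(i+1)+(a_{i+1}-a_i)v_k(i)v_k(i+1).
\end{equation}
The diagonal of $A(n)$ is constant. So $\|\tau_k^*\|_F\le C\sqrt n$ by Lemma \ref{base}. For the same reason, \eqref{bessel} and \eqref{apriori} show that the squares of the last term of \eqref{tau}, summed over $i$ and $k$, are $\lesssim n^{-1/2}\Delta^2$.

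For $i,j\le n-1$ with $|i-j|\le1$, write
\[
v_k(j)p_k(i)-v_k^*(j)p_k^*(i)=y_k(j)p_k(i)+v_k^*(j)\bigl((G-G^*)v_k\bigr)(i)+v_k^*(j)(G^*y_k)(i).
\]
Square each term and sum over $i$, $j$ and $k$. By \eqref{apriori} and \eqref{bessel}, the first contributes $\lesssim n\ell^2$ and the second $\lesssim n^{-1/2}\Delta^2$. For the third, apply \eqref{weighted} with $u=\hat v_k^*$ and $y=\hat y_k$. Here
\[
z_k:=(X-\mu)\hat y_k=(X-\mu)\hat v_k=(t\delta_k-\hat V)\hat v_k .
\]
The $\hat v_k$ form an orthonormal basis of $\mathbb R^N$, so $(\sum_k|z_k|^2)^{1/2}\le\ell+\Delta$. By the Cauchy--Schwarz inequality, the third term contributes at most $C(n\ell^2+\sqrt n\,\ell\Delta)$. The preliminary bound gives $n^{-1/2}\Delta^2\lesssim\sqrt n\,\ell\Delta$. Altogether,
\begin{equation}\label{close}
\sum_k\|\tau_k-\tau_k^*\|_F^2\lesssim n\ell^2+\sqrt n\,\ell\Delta .
\end{equation}

\medskip\noindent\emph{Step 3: the derivative.} Fix a unit vector $\xi\in\mathbb R^N$. Let $f^\xi$ and $f^{\xi*}$ be given by \eqref{f} with velocity $\xi$, at $x(t)$ and $x^*$ respectively. Then $|f^\xi|\le\pi/h\lesssim1$, and
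\[
\sum_k|f^\xi_k-f^{\xi*}_k|\le\sum_{k\ne l}\frac{(|\delta_k|+|\delta_l|)\,|\xi_l|}{h(k-l)^2}\le C\ell .
\]
The leading submatrix of $B'(x(t))\xi-D\xi$ equals
\[
\sum_kf^\xi_k(\tau_k-\tau_k^*)+\sum_k(f^\xi_k-f^{\xi*}_k)\tau_k^* .
\]
By \eqref{close}, its Frobenius norm is $\lesssim\sqrt n\,\ell+(\sqrt n\,\ell\Delta)^{1/2}$.

It remains to treat the last row. By \eqref{trace}, $a_n$ is linear in the data and contributes nothing. The gradient of $b=b_{n-1}$ is $w/(2b)$, where $w_k=(-1)^k(x_k(t)-a_n)$. We have $|w^*|\le Cn^{3/2}$, $|w-w^*|\le(N+1)|\delta|$ and $b^*\ge n/2$. By \eqref{toda}, $|\dot b/b|\le C\ell$ along the path, so $|b^*/b-1|\lesssim\ell$. Hence $|w/b-w^*/b^*|\lesssim\sqrt n\,\ell$. We conclude that
\begin{equation}\label{almost}
\|B'(x(t))-D\|\lesssim\sqrt n\,\ell+(\sqrt n\,\ell\Delta)^{1/2}.
\end{equation}

Now $\Delta\le|\delta|\max_t\|B'(x(t))\|$, while $|\delta|\le\ell\lesssim1$ and $\|D\|=\kappa_n\le C\sqrt n$. So \eqref{almost} gives $\Delta\lesssim\sqrt n\,\ell+(\sqrt n\,\ell\Delta)^{1/2}$, and therefore $\Delta\lesssim\sqrt n\,\ell$. Substituting this in \eqref{almost} and using \eqref{wallis}, we get
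\[
\|B'(x(t))-D\|\le C\ell e^{C\ell}\kappa_n\qquad(0\le t\le1).
\]
Setting $t=1$ gives the first estimate of \eqref{mainest}, and integrating over $t$ gives the second. Since $\|D\delta\|\le\kappa_n|\delta|$, \eqref{stab} follows.
\end{proof}

\section{Discussion}

The condition number at $A(n)$ grows like $\sqrt{\pi n}$, although the gaps in the data do not shrink. No other choice of test matrix avoids this growth.

\begin{thm}\label{opt}
For every $n\ge2$, the minimum of $\kappa(x)$ over all data-sets \eqref{data} is $\sqrt{2n}$. Hence $\kappa(x^*)<\sqrt{\pi/2}\;\kappa(x)$ for every $x$.
\end{thm}

\begin{proof}
Take $\xi_k=n-1$ for even $k$ and $\xi_k=-n$ for odd $k$, so that $|\xi|^2=n(n-1)N$. For any $x$, the matrix $E=B'(x)\xi$ has $\tr E^o=-n(n-1)$ and $E_{nn}=2n(n-1)$. Therefore
\[
\|E\|^2\ge\frac{2(\tr E^o)^2}{n-1}+E_{nn}^2=2n|\xi|^2 ,
\]
and $\kappa(x)\ge\sqrt{2n}$.

For equality, choose $B$ so that $\hat B$ has zero diagonal and all off-diagonal entries one. Its unit eigenvectors are $(n^{-1/2}\sin j\theta_k)_{j=1}^N$, where $\theta_k=k\pi/(2n)$ and $1\le k\le N$. Let a perturbation $\hat E$ have diagonal $d_1,\dots,d_N$ and off-diagonal $r_1,\dots,r_{N-1}$. Put $d_0=-\sum_{j=1}^Nd_j$ and $r_0=r_N=-\frac12\sum_{j=1}^{N-1}r_j$. By persymmetry, the first-order change in the eigenvalue $2\cos\theta_k$ is $\phi_k+\psi_k$, where
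\[
\phi_k=-\frac1{2n}\sum_{j=0}^Nd_je^{2\mathrm ij\theta_k},\qquad
\psi_k=-\frac1n\sum_{j=0}^Nr_je^{\mathrm i(2j+1)\theta_k}.
\]
Both expressions are real and vanish at $k=0$. Under $k\mapsto2n-k$ the first is even and the second is odd, so they are orthogonal. Parseval's identity for sequences of length $2n$ gives
\[
|\phi+\psi|^2=\frac1{2n}\sum_{j=0}^Nd_j^2+\frac2n\sum_{j=0}^Nr_j^2\ge\frac{\|E\|^2}{2n}.
\]
So the condition number at this $B$ is at most $\sqrt{2n}$. The last claim follows from \eqref{wallis}.
\end{proof}

The minimizer just used has spread less than $4$ and smallest gap of order $n^{-2}$. Thus small gaps alone do not force a large condition number.

Theorem \ref{main} also compares two inexact data-sets with one another.

\begin{cor}\label{lip}
Let $r>0$ and $0<h<1$. On the set of data with $|x-x^*|\le r$ and $g(x)\ge h$, the best Lipschitz constant of $x\mapsto B(x)$ lies between
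\[
\kappa_n\qquad\mbox{and}\qquad\bigl(1+C(r/h)e^{Cr/h}\bigr)\kappa_n .
\]
\end{cor}

\begin{proof}
The set is convex and contains a neighbourhood of $x^*$. Apply \eqref{mainest} and Theorem \ref{main}(a).
\end{proof}

Replacing each $x_k$ by $a+cx_k$, with $c>0$, replaces $B(x)$ by $aI+cB(x)$. So these results carry over to the whole family $W_n$ of \cite[Corollary 3.1]{gjw}, up to the signs of the off-diagonal entries.

A bound of order $\sqrt n\,|\delta|$ must involve the gap. Take $x=(0,g,2,3,\dots,N-1)$ and let $g\downarrow0$, so that $|\delta|<1$. Any limit point of the bounded family $B(x)$ shares exactly one eigenvalue with its leading submatrix, namely $0$. It therefore has a zero off-diagonal entry. If $b_i$ is the first, the leading block of order $i$ has $i$ distinct eigenvalues, all common to the two spectra. Hence $i=1$ and $a_1=0$. Since $a_1^*=n-1$, we get $\liminf_{g\to0}\|B(x)-A(n)\|\ge n-1$.

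Several ingredients of Section 2 come from earlier work. The matrix $2X$ is the symmetric form of the Sylvester--Kac matrix, which De Serre Rothney used in a second proof of the exact theorem, as reported in \cite{gjw}. The calculation in part (a) is a finite analogue of the diagonalization of Funk's transform on the sphere, whose eigenvalues are the numbers $P_L(0)$. With one spectrum fixed, \eqref{toda} is a generalized Toda flow \cite{dnt,moser}, and first-order formulas of this type also appear in \cite{bdk}. The summed identity following \eqref{pm} is of the kind used by Dombrowski and Nevai \cite{dn}. Comparing products of perturbed and unperturbed eigenfunctions is a familiar method in Sturm--Liouville theory \cite{pt}. What makes that comparison uniform in $n$ here is the combination of \eqref{weighted} and \eqref{apriori}.

\section{A Spring-Mass Model Problem}

Consider masses $m_1,\dots,m_n$ in a line. A spring of stiffness $k_1$ ties the first to a wall, and a spring of stiffness $k_{i+1}$ joins $m_i$ to $m_{i+1}$. Put $k_{n+1}=0$. The squared natural frequencies with the last mass free interlace those with the last mass fixed. Write their combined sequence as $1+x_0,\dots,1+x_{N-1}$. Up to the signs of its off-diagonal entries, the mass-normalized stiffness matrix is $I+B(x)$, so
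\begin{equation}\label{ratios}
\frac{k_i+k_{i+1}}{m_i}=1+a_i\quad(i\le n),\qquad \frac{k_{i+1}}{\sqrt{m_im_{i+1}}}=b_i\quad(i\le n-1).
\end{equation}

The system with squared frequencies $1,2,\dots,N$ was found in \cite[\S4]{gjw}. Suppose that another system has squared frequencies which differ from these by $\delta$. By \eqref{stab} and \eqref{wallis}, the root mean square change in the $N$ ratios \eqref{ratios} satisfies
\[
\Biggl(\frac1N\sum_{i=1}^n\Bigl(\frac{k_i+k_{i+1}}{m_i}-n\Bigr)^2
+\frac1N\sum_{i=1}^{n-1}\Bigl(\frac{k_{i+1}}{\sqrt{m_im_{i+1}}}-b_i^*\Bigr)^2\Biggr)^{1/2}
\le(1+\varepsilon)\sqrt{\frac\pi2}\;|\delta| ,
\]
with $\varepsilon$ as in Theorem \ref{main}. The right side does not involve the number of masses. On the other hand, \eqref{trace} gives $k_n/m_n-n=\sum_j(-1)^j\delta_j$. For errors of equal size and alternating sign, this one term makes the left side at least $|\delta|$.

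\section{Conclusion}

The identity $B(x^*)=A(n)$ of \cite{gjw} is the zeroth-order term of an expansion \eqref{mainest} with explicit linear term \eqref{D}. The condition number at $A(n)$ is exactly $4^{n-1}/\binom{2n-2}{n-1}$, within a factor $\sqrt{\pi/2}$ of the least possible value $\sqrt{2n}$. On data at bounded Euclidean distance from $x^*$ with gaps bounded below, the Lipschitz constant has exact order $\sqrt n$. When $A(n)$ is used to test an algorithm, these results show how much of the observed error can be attributed to errors in the data.

We have not computed the absolute constant $C$, and we do not claim that the exponential dependence of $\varepsilon$ on $\ell$ is best possible.

\end{document}
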